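# Testing Higher-order Connectivity on Bounded-degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph splits into at most $k$ perfect clusters exactly when its zeroth Betti number is at most $k$. On bounded-degree graphs this can be tested with a constant number of queries. This paper studies the same question for the $d$-th Betti number of the clique complex. We show that constant-query testing fails for every $d\ge3$, every $k\ge0$ and every coefficient field, when the degree bound is a large enough constant and the distance parameter a small enough one.

First, we construct $n$-vertex graphs whose only $d$-dimensional hole survives any change of a small constant fraction of the edges. Then we prove that testing in positive characteristic needs $\Omega(n)$ classical or quantum queries, which is optimal. Finally, in characteristic zero we prove a classical lower bound of $n^{1/2-\eta}$ for infinitely many $n$, for any fixed $\eta>0$ and with constants depending on $\eta$. The last bound holds even though real Betti numbers can be estimated within $\epsilon n$ by a constant number of queries.

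## 1 Introduction

### 1.1 Motivation

Li, Yang and Li [22] asked whether the higher-order cluster structure of a graph can be recognized without reading the whole graph. They measure a cluster by colorful expansion [20], which is the conductance of auxiliary graphs whose vertices are cliques.

Two other standard measures of high-dimensional cohesion take orientations into account: coboundary expansion and the least eigenvalue of the Hodge Laplacian. In dimension $d\ge 1$, each is positive exactly when the Betti number $\beta_d$ vanishes over the relevant field. This condition is called homological connectivity [23]. More generally, $\beta_d\le k$ over the reals says that the Hodge Laplacian has at most $k$ zero eigenvalues, whose eigenvectors are the input to harmonic clustering [10]. For $d=0$ it says that the graph has at most $k$ components.

Thus $\beta_d\le k$ is the weakest form of higher-order clusterability in these senses. It involves no conductance threshold and no gap between internal and external conductance.

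There are two reasons to expect a fast tester. Connectivity is testable with a constant number of queries [14], because a graph that is far from connected has linearly many components. Also, Elek [11] estimates every real Betti number within $\epsilon n$ with a constant number of queries. A tester would follow if every graph far from $\beta_d=0$ had linearly many holes.

We show that a single hole can make a graph far from $\beta_d=0$, and that such a hole can be hidden from a tester.

### 1.2 Related Work

**Previous work on testing clusterability.** Czumaj, Peng and Sohler [6] and Chiplunkar et al. [5] test cluster structure on graphs with about $\sqrt n$ queries, given a large conductance gap. The framework of [22] extends their problem to cliques. We use its definitions but none of its theorems.

**Previous work on testing topology.** The closest result is Elek's estimator [11], which does not concern edit distance to a property. Szabó and Apers [26] test for very large Betti numbers in the dense model. Kaufman and Lubotzky [19] fix a complex and test a cochain on it. Linear lower bounds from hidden linear systems go back to Bogdanov, Obata and Trevisan [2]. We know of no earlier superconstant lower bound for testing $\beta_d\le k$ on bounded-degree graphs.

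**Previous work on quantum codes.** Quantum LDPC codes of linear distance are due to Panteleev and Kalachev [24]; see also [8,21]. We use the square complexes of [7,24], and our distance proof adapts that of Dinur, Hsieh, Lin and Vidick [8]. Hopkins and Lin [16] derived Sum-of-Squares lower bounds from such codes. Freedman and Hastings [13] turned sparse integer chain complexes into manifolds, and Lemma 3 is a simplicial version of their idea.

Three further steps are needed here.

- Codes of constant rate have linearly many holes, which Elek's estimator would see in characteristic zero. We obtain exactly one hole by working with $p$-groups.
- To hide the hole in characteristic $p$, we twist by a random cocycle modulo $p$. The twisted code has no evident sparse integer lift, an obstacle discussed in [13]. We therefore replace linear functions by all functions on each local space, in the spirit of Cai, Fürer and Immerman [4], and prove that nonlinear functions add no holes.
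- In characteristic zero, we hide a sign twist in a random central subgroup.

### 1.3 Contributions

Fix $d\ge3$ and $k\ge0$. In each statement, the degree bound and the distance parameter are suitable constants.

1. Over every field there are bounded-degree graphs with $\beta_d=1$ that are $\Omega(n)$ edge changes away from $\beta_d=0$ (Theorem 1).
2. In positive characteristic, testing $\beta_d\le k$ has classical and quantum query complexity $\Theta(n)$ (Theorem 2).
3. In characteristic zero, it needs $n^{1/2-\eta}$ classical queries for infinitely many $n$. Here $\eta>0$ is arbitrary and the constants depend on it (Theorem 3).
4. Both bounds persist, for infinitely many $n$, on graphs that form a single higher-order cluster in the sense of [22] (Corollary 1).

### 1.4 Organization of the paper

Section 2 states the problem and reduces it to sparse chain complexes. Section 3 constructs a hole that survives linearly many changes. Section 4 proves the lower bounds, and Section 5 lists what remains open. Four auxiliary proofs are in Appendix A.

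## 2 Preliminary and Problem Statement

### 2.1 Testing higher-order connectivity

Let $G$ have $n$ vertices and maximum degree at most $d_{\max}$. A neighbor query $(v,i)$ returns the $i$-th neighbor of $v$, or reports that there is none. The $j$-simplices of the *clique complex* of $G$ are its $(j+1)$-cliques. We write $\beta_d(G)$ for the dimension of its $d$-th homology over a field $\mathbb F$. This depends only on the characteristic, so we take $\mathbb F=\mathbb F_p$ or $\mathbb Q$.

**Definition 1 (Testing $\beta_d\le k$).** Given neighbor queries to $G$ and a parameter $\epsilon$, with probability at least $2/3$:

- **accept** if $\beta_d(G)\le k$;
- **reject** if no change of at most $\epsilon d_{\max}n$ edges gives a graph with $\beta_d\le k$.

Our lower bounds hold whether or not the changed graph must obey the degree bound.

### 2.2 Robust holes

**Definition 2 (Robust hole).** A graph has an *$m$-robust $d$-hole* if, for every set $U$ of at most $m$ vertices, there are a $d$-cycle $z$ and a $d$-cocycle $\varphi$ with $\langle\varphi,z\rangle=1$, both supported on simplices disjoint from $U$.

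**Lemma 1.** *Let $G$ be a disjoint union of $j$ graphs, each with an $m$-robust $d$-hole. After any change of at most $m/2$ edges, $\beta_d\ge j$.*

*Proof.* Let $U$ be the set of endpoints of changed edges. In each of the $j$ graphs choose a pair $(z_i,\varphi_i)$ avoiding $U$. Vertices outside $U$ keep their neighborhoods, so a $d$-simplex disjoint from $U$ keeps its faces and the $(d+1)$-simplices containing it. Hence the $z_i$ remain cycles and the $\varphi_i$ remain cocycles. Their pairing matrix is the identity. ∎

**Definition 3 (Sparse complex).** A *$w$-sparse complex* is a chain complex
$$K:\ \mathbb Z^{I_2}\to\mathbb Z^{I_1}\to\mathbb Z^{I_0}$$
with an ordered basis $I=I_0\sqcup I_1\sqcup I_2$, in which every row and column has $\ell_1$-norm at most $w$. It has an *$m$-robust hole* over $\mathbb F$ if, for every $S\subseteq I_1$ with $|S|\le m$, some 1-cycle and some 1-cocycle of $K\otimes\mathbb F$ both vanish on $S$ and have pairing $1$.

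The next fact is the cleaning lemma of [3].

**Lemma 2.** *Over a field, suppose that every cycle supported on a set $S$ of coordinates is a boundary. Then every cohomology class has a representative vanishing on $S$. The same holds with homology and cohomology exchanged.*

*Proof.* A functional on $\mathbb F^S$ that kills the restrictions of all coboundaries is a cycle supported on $S$. It is a boundary, so it kills the restrictions of all cocycles. Thus every cocycle agrees with a coboundary on $S$. The second statement is the first for the dual complex. ∎

Call two basis elements adjacent if one occurs in the boundary of the other.

**Lemma 3.** *For every $w$ and $d\ge3$ there is a constant $C$ with the following property. Every $w$-sparse complex $K$ determines a graph $G(K)$ on $I\times[C]$, of degree at most $C$, such that:*

1. *$\beta_d(G(K))=\dim H_1(K\otimes\mathbb F)$ over every field;*
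2. *the neighbors of $(x,i)$ are determined by the rows and columns of $K$ within distance four of $x$;*
3. *an $m$-robust hole of $K$ gives an $(m/C)$-robust $d$-hole of $G(K)$.*

(See Appendix A.1.)

## 3 Construction of a Single Robust Hole

### 3.1 Local codes

Fix a prime $p$. For codes $A,B\subseteq\mathbb F^\Delta$, a *line word* is a $\Delta\times\Delta$ matrix supported on one column that lies in $A$, or on one row that lies in $B$. The line words span $A\boxplus B=(A^\perp\otimes B^\perp)^\perp$.

**Definition 4 (Product expansion).** The pair $(A,B)$ is *$\kappa$-expanding* if every $x\in A\boxplus B$ is a sum of at most $|x|/(\kappa\Delta)$ line words, where $|x|$ is the Hamming weight.

We use the following case of [17, Theorem 1]. *There is $\kappa_0\in(0,1]$ such that two independent uniformly random subspaces of $\mathbb F_p^\Delta$, of prescribed dimensions at most $3\Delta/4$, are $\kappa_0$-expanding with probability $1-o(1)$ as $\Delta\to\infty$.* Put $\kappa=\kappa_0^2/16$.

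Fix a discrete group $\Gamma$ with property (T), and a finite symmetric generating set containing the identity. The Cayley graphs of the finite quotients of $\Gamma$ have a uniform spectral gap. Listing all words of a large fixed length therefore gives elements $s_1,\dots,s_\Delta$ with the following property.

> **(E)** On every finite quotient of $\Gamma$, averaging over left translations by the $s_a$ has norm at most $\kappa/4$ on functions of mean zero. The same holds for right translations.

Repeating the list preserves (E), so $\Delta$ may be an arbitrarily large multiple of $12$.

**Lemma 4.** *After enough repetitions there are codes $A_0,A_1,B_0,B_1\subseteq\mathbb F_p^\Delta$ such that:*

- **(L1)** *all pairs $(A_i,B_j)$ and $(A_i^\perp,B_j^\perp)$ are $\kappa_0$-expanding;*
- **(L2)** *for each of the four codes and each $r\ge2$, coordinatewise products of $r$ codewords span $\mathbb F_p^\Delta$;*
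- **(L3)** *$B_0^\perp\cap B_1^\perp=0$ and $\dim B_0+\dim B_1=\Delta+1$;*
- **(L4)** *$A_0^\perp\cap A_1^\perp$ is a line $\langle\xi\rangle$, and $(\chi(s_a)\xi_a)_a\notin A_0^\perp+A_1^\perp$ for every nonzero homomorphism $\chi:\Gamma\to\mathbb F_p$.*

(See Appendix A.2.)

We also need rational codes. Choose bases of the four dual codes, with $\xi$ in both $A$-bases, and lift their entries to $\{0,\dots,p-1\}$. Their rational spans are the rational dual codes, and the orthogonal complements are the rational codes. The integer points of each of these eight spaces form a saturated lattice. By orthogonality and dimension, it reduces modulo $p$ onto the corresponding original code.

**Lemma 5.** *The rational versions of all pairs in (L1) are $\kappa$-expanding.* (See Appendix A.3.)

From now on $\Delta$ and the codes are fixed, and implied constants may depend on them.

### 3.2 The square complex

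Let $P$ be a finite $p$-group that is a quotient of $\Gamma$. The square complex $\Sigma$ has vertex set $P\times\{0,1\}^2$. For $g\in P$ and $a,b\in[\Delta]$ it has:

- an *$A$-edge* between $(g,0,j)$ and $(s_ag,1,j)$, for $j=0,1$;
- a *$B$-edge* between $(g,i,0)$ and $(gs_b,i,1)$, for $i=0,1$;
- a square $(g,0,0)\to(s_ag,1,0)\to(s_ags_b,1,1)\to(gs_b,0,1)\to(g,0,0)$.

Edges with different labels are distinct. We orient edges along the displayed arrows. At each vertex, all edges of one kind point in and all edges of the other kind point out.

The squares at a vertex form a $\Delta\times\Delta$ array indexed by $(a,b)$. Its rows correspond to the $A$-edges at that vertex, and its columns to the $B$-edges. To each cell $\sigma$ we attach a space $\mathcal F(\sigma)$ of functions on the squares containing it.

| Cell $\sigma$ | $\mathcal F(\sigma)$ |
|---|---|
| vertex $(g,i,j)$ | $A_i\otimes B_j$ |
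| $A$-edge with index $j$ | $B_j$ |
| $B$-edge with index $i$ | $A_i$ |
| square | $\mathbb F$ |

A cochain chooses an element of $\mathcal F(\sigma)$ for every cell of one dimension. The coboundary maps are
$$(\delta u)_e=(u_{\operatorname{head}(e)}-u_{\operatorname{tail}(e)})|_e,\qquad (\delta c)_f=\sum_{e\subset f}c_e(f).$$
Chains form the dual complex. We write $\mathcal F'$ for the same construction with the four dual codes.

Using the integer lattices, with fixed bases, gives an $O(1)$-sparse chain complex $L(P)$. For both $\mathbb F=\mathbb F_p$ and $\mathbb F=\mathbb Q$, the complex $L(P)\otimes\mathbb F$ is the chain complex of $\mathcal F$.

### 3.3 Analysis of dimension and distance

**Lemma 6.** *Over $\mathbb F_p$ and over $\mathbb Q$, we have $\dim H^1(\mathcal F)=1$ and $H^2(\mathcal F)=0$.*

*Proof.* Let $R=\mathbb F[P]$. Define
$$T_A:A_0^P\oplus A_1^P\to\mathbb F^{P\times[\Delta]},\qquad T_A(x_0,x_1)(g,a)=x_1(s_ag)_a-x_0(g)_a .$$
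This is a map of free right $R$-modules. Define $T_B$ in the same way using $gs_b$; it is a map of free left $R$-modules. View both as complexes in degrees $0$ and $1$. Under $g\otimes h\mapsto gh$, the cochain complex of $\mathcal F$ is $T_A\otimes_RT_B$, up to the signs of its summands.

The annihilator of the image of $T_A$ is
$$D_A=\{x:\ x(g,\cdot)\in A_0^\perp,\ \ (x(s_a^{-1}g,a))_a\in A_1^\perp\ \text{ for all }g\}.$$
The annihilator $D_B$ is analogous.

First let $\mathbb F=\mathbb F_p$. A $p$-group acting on a nonzero $\mathbb F_p$-space fixes a nonzero vector. The fixed vectors of $D_B$ are independent of $g$, so they lie in $B_0^\perp\cap B_1^\perp=0$. Hence $D_B=0$.

The space $D_A$ contains the function constantly equal to $\xi$. Suppose that $x\in D_A$ is fixed modulo this function. Then
$$x(gh,\cdot)-x(g,\cdot)=\chi(h)\xi$$
for a homomorphism $\chi:P\to\mathbb F_p$. So $x(g,\cdot)=y+\chi(g)\xi$ with $y\in A_0^\perp$. The second condition at $g=1$ gives $y-(\chi(s_a)\xi_a)_a\in A_1^\perp$. By (L4), $\chi=0$ and $y\in\langle\xi\rangle$. Thus $D_A/\langle\xi\rangle$ has no nonzero fixed vector, and $\dim D_A=1$.

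Over $\mathbb Q$ the ranks of $T_A$ and $T_B$ are at least their ranks modulo $p$, and the lift of $\xi$ still belongs to $D_A$. So again $D_B=0$ and $\dim D_A=1$.

In both cases $T_B$ is a surjection $R^{\Delta+1}\to R^\Delta$. It splits, and its kernel is isomorphic to $R$ by the Krull–Schmidt theorem. Hence $T_B$ is chain homotopy equivalent to $R$ in degree zero, and $T_A\otimes_RT_B$ has the cohomology of $T_A$. ∎

Put $\alpha=\kappa/(40\Delta)$.

**Lemma 7.** *Over either field, every 1-cocycle or 1-cycle of $\mathcal F$ supported on at most $\alpha|P|$ edges represents the zero class.*

*Proof.* **Cocycles.** We show, for both $\mathcal F$ and $\mathcal F'$, that a nontrivial cocycle has at least $\kappa|P|/8$ nonzero edges. Take a nontrivial cocycle $c$ with the fewest nonzero edges, and let $h(v)$ count them at $v$.

At $v$, the $A$-edges supply the rows of one matrix and the $B$-edges supply the columns of another. Let $x_v$ be the sum of the two matrices. Any two such decompositions of $x_v$ differ by an element of the vertex space, so we can pass between them by adding a coboundary supported at $v$. Minimality and product expansion give $|x_v|\ge\kappa\Delta h(v)$.

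Since $\delta c=0$, each square in the support of $x_v$ has a nonzero edge not containing $v$. That edge and the adjacent edge at $v$ determine the square. Therefore
$$\kappa\Delta h(v)\le\sum_{e=vv'}h(v').$$

Let $m=|\operatorname{supp}h|$. Multiply by $h(v)$, sum over $v$, and apply (E) to each of the four classes of edges. This gives
$$\kappa\Delta\|h\|_2^2\le2\Delta\Big(\frac\kappa4+\frac m{|P|}\Big)\|h\|_2^2 .$$
Hence $m\ge\kappa|P|/4$, and $c$ has at least $m/2\ge\kappa|P|/8$ nonzero edges.

**Cycles.** Let $z$ be a cycle supported on at most $\alpha|P|$ edges. Represent each $z_e\in\mathcal F(e)^*$ by a vector in $\mathbb F^\Delta$, determined modulo $\mathcal F(e)^\perp=\mathcal F'(e)$.

The cycle condition at $v$ says that the row matrix minus the column matrix lies in $A_i^\perp\boxplus B_j^\perp$. So there is a single matrix $y_v$ whose restriction to every edge $e$ at $v$ represents $z_e$. Take $y_v=0$ when $v$ does not touch the support of $z$.

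Put $c_e=(y_{\operatorname{head}(e)}-y_{\operatorname{tail}(e)})|_e\in\mathcal F'(e)$. The sum around a square telescopes, so $c$ is a cocycle of $\mathcal F'$. It has at most $4\Delta\alpha|P|<\kappa|P|/8$ nonzero edges, so $c=\delta u$ in $\mathcal F'$. The matrices $y_v-u_v$ agree along all edges. They define a 2-chain whose boundary is $z$. ∎

By Lemmas 2, 6 and 7, the complex $L(P)$ has one-dimensional $H_1$ and an $\alpha|P|$-robust hole over both fields.

**Theorem 1.** *For every field and every $d\ge3$ there are constants $d_{\max}$ and $c>0$, and arbitrarily large $n$-vertex graphs of degree at most $d_{\max}$, with the following property. Each has $\beta_d=1$, and $\beta_d$ stays positive after any change of at most $cn$ edges.*

*Proof.* Let $p$ be the characteristic, or $2$ in characteristic zero. The group
$$\Gamma=\ker\big(\mathrm{SL}_3(\mathbb Z)\to\mathrm{SL}_3(\mathbb Z/p^2)\big)\tag{1}$$
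has property (T). Its image $P$ modulo $p^\ell$ has order $p^{8(\ell-2)}$. Apply Lemmas 3 and 1 to $L(P)$. ∎

## 4 Lower Bounds of Testing Higher-order Connectivity

### 4.1 Positive characteristic

Let $\mathbb F=\mathbb F_p$, and let $\Gamma$ and $P$ be as in the proof of Theorem 1. We first remove the ordinary first homology of $\Sigma$.

**Lemma 8.** *$\dim H_1(\Sigma;\mathbb F_p)$ is bounded independently of $\ell$.* (See Appendix A.4.)

Choose $O(1)$ simple closed edge paths spanning this homology, and attach a disc along each. Subdivide each disc of length at least four into triangles by a zigzag of diagonals. The resulting complex $\Sigma^+$ has bounded degree and $O(|P|)$ cells, and $H_1(\Sigma^+;\mathbb F_p)=0$. Put $\mathcal F(\sigma)=0$ on the new cells.

**The twisted complex.** Given a 1-cocycle $c$ of $\mathcal F$, define affine maps $\rho_{\sigma\tau}:\mathcal F(\sigma)\to\mathcal F(\tau)$ as follows. For an edge $e$ of $\Sigma$,
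$$\rho_{\operatorname{tail}(e),e}(t)=t|_e,\qquad \rho_{\operatorname{head}(e),e}(t)=t|_e+c_e .$$
For a square $f$ with edges $e_1,\dots,e_4$ in the displayed order,
$$\rho_{e_i,f}(t)=t(f)+\sum_{l<i}c_{e_l}(f).$$
Maps into new cells are zero. The two routes from a corner to a square agree. At three corners this holds by definition, and at the first corner it is the equation $\delta c=0$.

A chain of $K(c)$ assigns an *arbitrary function* $\theta_\sigma:\mathcal F(\sigma)\to\mathbb Z$ to every cell of $\Sigma^+$ of one dimension. Its boundary is
$$(\partial\theta)_\sigma=\sum_{\tau}[\tau:\sigma]\;\theta_\tau\circ\rho_{\sigma\tau},$$
where $[\tau:\sigma]$ is the incidence sign. Since the routes agree, $\partial^2=0$ over $\mathbb Z$.

With indicator functions of points as the basis, $K(c)$ is $O(1)$-sparse. Its basis has size $\Theta(|P|)$ and does not depend on $c$. Each row and column depends only on the values of $c$ on nearby edges.

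Now reduce modulo $p$. Call a 1-chain *affine* if every $\theta_e$ is an affine function. Its *linear part* is then a 1-chain of $\mathcal F$. The next lemma is the main step.

**Lemma 9.** *In $K(c)\otimes\mathbb F_p$ the following hold.*

1. *Every 1-cycle is homologous to an affine cycle whose linear part is supported on edges where the original cycle is nonzero.*
2. *The linear part $z$ of an affine cycle is a cycle of $\mathcal F$, and $\langle c,z\rangle=0$.*
3. *An affine cycle is a boundary if and only if its linear part is a boundary.*

*Proof.* **(1)** Let $r$ be the largest degree of the $\theta_e$ as reduced polynomials, and suppose that $r\ge2$. Taking finite differences of $\theta_e$ in directions $t_1,\dots,t_r$ gives a constant $\omega_e(t_1,\dots,t_r)$. Each $\omega_e$ is a multilinear form, and at least one is nonzero.

At a vertex of type $(i,j)$, write $\omega_a$ and $\omega'_b$ for the forms on its $A$-edges and $B$-edges. Take differences of the cycle equation in directions $x_1\otimes y_1,\dots,x_r\otimes y_r$, where $x_l\in A_i$ and $y_l\in B_j$. The translations in the maps $\rho$ have no effect, and new edges contribute nothing. We obtain
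$$\sum_a\Big(\prod_l x_l(a)\Big)\omega_a(y_1,\dots,y_r)=\sum_b\Big(\prod_l y_l(b)\Big)\omega'_b(x_1,\dots,x_r).\tag{2}$$

By (L2), a linear combination of instances of (2) isolates any one index $a$. So there is a matrix $\gamma$ with
$$\omega_a(y_1,\dots,y_r)=\sum_b\gamma_{ab}\prod_ly_l(b).$$
Substituting this in (2) and using (L2) for $B_j$ gives $\omega'_b=\sum_a\gamma_{ab}\prod_lx_l(a)$.

Also by (L2), a form determines its coefficients. Hence the four edges of a square assign it the same coefficient. We obtain one function $\gamma$ on the squares of $\Sigma$ such that
$$\omega_e(t_1,\dots,t_r)=\sum_{f\supset e}\gamma(f)\prod_lt_l(f)\qquad\text{for every }e.\tag{3}$$

Suppose that $r\ge p$. The $p$-fold difference in a single direction annihilates every $\mathbb F_p$-valued function. Setting $t_1=\dots=t_p=t$ in (3) and using $t(f)^p=t(f)$ gives
$$\sum_{f\supset e}\gamma(f)\,t(f)\,t_{p+1}(f)\cdots t_r(f)=0 .$$
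If $r>p$, then (L2) gives $\gamma=0$. If $r=p$, then $\gamma$ is a 2-cycle of $\mathcal F$, and $H^2(\mathcal F)=0$ gives $\gamma=0$. Both conclusions contradict the choice of $r$.

So $r<p$. Subtract the boundary of the 2-chain $\theta_f(t)=\gamma(f)t^r/r!$. By (3), this lowers the largest degree. It changes only edges of squares with $\gamma(f)\ne0$, and those edges have $\omega_e\ne0$. Repeating the step proves (1).

**(2)** The linear terms of the cycle equations say that $\partial z=0$. The constant term at $v$ is
$$\sum_e[e:v]\,\theta_e(0)+\sum_{e:\operatorname{head}(e)=v}z_e(c_e)=0.$$
Summing over $v$ gives $\langle c,z\rangle=0$.

**(3)** If $z=\partial\gamma$, subtract the boundary of $\theta_f(t)=\gamma(f)t$. What remains is a cycle of constant functions, that is, an ordinary cycle of $\Sigma^+$. It bounds a chain of constant functions.

Conversely, suppose that the affine cycle bounds $(\theta_f)$, and let $r\le p-1$ be the largest degree of these one-variable polynomials. If $r\ge2$, their coefficients $\gamma(f)$ in degree $r$ make the right side of (3) vanish, which contradicts (L2). So the $\theta_f$ are affine, and $z$ is the boundary of their slopes. ∎

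**Lemma 10.** *If $[c]\ne0$, then $H_1(K(c)\otimes\mathbb F_p)=0$. If $[c]=0$, this homology has dimension one and $K(c)$ has an $\alpha|P|$-robust hole.*

*Proof.* Let $[c]\ne0$. Since $H^1(\mathcal F)$ has dimension one, a cycle $z$ with $\langle c,z\rangle=0$ is a boundary. Lemma 9 gives the first claim.

Let $c=\delta u$. Translate the space at a vertex $v$ by $u_v$, the space at an edge $e$ by $u_{\operatorname{tail}(e)}|_e$, and the space at a square $f$ with first corner $v$ by $u_v(f)$. These translations turn all maps $\rho$ into restrictions. So $K(c)$ is $K(0)$ up to a permutation of its basis.

Every cycle of $\mathcal F$ is an affine cycle of $K(0)$. By Lemma 9, this induces an isomorphism on $H_1$.

Let $S$ be a set of at most $\alpha|P|$ basis elements in degree one. By Lemmas 2 and 7, some nontrivial cycle of $\mathcal F$ vanishes on all edges under $S$. It gives a nontrivial cycle of $K(0)$ vanishing on $S$. By Lemmas 9 and 7, every cycle of $K(0)$ supported on $S$ is a boundary. Lemma 2 then supplies the required cocycle. ∎

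**Theorem 2.** *For every prime $p$, every $d\ge3$ and every $k\ge0$, there are constants $d_{\max}$ and $\epsilon>0$ such that testing $\beta_d\le k$ in characteristic $p$ needs $\Omega(n)$ queries. This holds for classical and quantum testers, even under the promise $\beta_d\le k+1$.*

*Proof.* Fix a nontrivial cocycle $c_*$, and let $u$ be a uniformly random 0-cochain. The input is the disjoint union of $G(K(c))$ and $k$ copies of $G(K(0))$, where
$$c=c_*+\delta u\quad\text{(YES)},\qquad c=\delta u\quad\text{(NO)}.$$

By Lemmas 3 and 10, a YES graph has $\beta_d=k$ and a NO graph has $\beta_d=k+1$. Both have $n=\Theta(|P|)$ vertices. By Lemma 1, a NO graph must be rejected if $\epsilon$ is a small enough constant.

On any set of at most $\alpha|P|$ edges, $c_*$ agrees with a coboundary, by Lemmas 2 and 7. So the restriction of $c$ to such a set has the same distribution in both cases.

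By Lemma 3(2), each entry of the adjacency table depends on a fixed set of at most $C'=O(1)$ edge values of $c$. As in the polynomial method [1], the acceptance probability after $q$ classical or quantum queries is a sum of terms, each depending on at most $2q$ table entries. If $2C'q\le\alpha|P|$, every term has the same expectation in both cases. The tester then has advantage zero.

Consecutive orders of $P$ differ by the factor $p^8$, so padding with isolated vertices covers all large $n$. ∎

Reading the whole graph gives a matching upper bound.

### 4.2 Characteristic zero

**Theorem 3.** *For every $\eta>0$, every $d\ge3$ and every $k\ge0$, there are constants $d_{\max}$ and $\epsilon>0$ such that testing $\beta_d\le k$ in characteristic zero needs $n^{1/2-\eta}$ classical queries for infinitely many $n$. This holds even under the promise $\beta_d\le k+1$.*

*Proof.* **The groups.** Take $p=2$ and an integer $\mu>\max(2,9/\eta)$. Let $\mathcal R$ be the free associative $\mathbb F_2$-algebra on $\mu$ variables, and let $J$ be the ideal they generate. Ershov and Jaikin-Zapirain [12] proved that the elementary group $\mathrm{EL}_3$ over any finitely generated unital ring has property (T). So the finite-index subgroup
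$$\Gamma=\ker\big(\mathrm{EL}_3(\mathcal R)\to\mathrm{SL}_3(\mathbb F_2)\big)$$
has property (T), and Section 3 applies to it.

For $\ell\ge2$, its image $\tilde P$ modulo $J^{\ell+1}$ is a finite 2-group. The matrices in $\tilde P$ congruent to the identity modulo $J^\ell$ form a central elementary abelian subgroup $E$. This subgroup contains the elementary matrices with entry in $J^\ell$. Counting monomials gives
$$|E|\ge2^{\mu^\ell},\qquad|\tilde P/E|\le2^{18\mu^{\ell-1}}.$$

Put $M=2^{\mu^\ell-1}$. Let $N$ be a uniformly random subgroup of index $M$ in $E$, and put $P=\tilde P/N$. Then $N$ is nontrivial and $|P|\le(2M)^{1+18/\mu}$. Each nonidentity element of $\tilde P$ lies in $N$ with probability at most $1/M$.

**The two complexes.** The complex $L(P)$ consists of $O(1)$ copies of $\mathbb Z[P]$. Each block of its boundary is a fixed integer multiple of the identity, of left multiplication by some $s_a$, or of right multiplication by some $s_b$.

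For a character $\chi:N\to\{\pm1\}$, obtain $L_\chi$ by replacing $\mathbb Z[P]$ with
$$V_\chi=\mathbb Z[\tilde P]\big/\langle g\nu-\chi(\nu)g:\ g\in\tilde P,\ \nu\in N\rangle .$$
Since $N$ is central, left and right multiplications act on $V_\chi$. They are signed permutations in a basis of coset representatives. So $L_\chi$ is an $O(1)$-sparse complex.

For $\chi=1$ we have $L_\chi=L(P)$, which has a single robust hole. For $\chi\ne1$ there is a decomposition of bimodules
$$\mathbb Q[\tilde P/\ker\chi]\cong(V_1\oplus V_\chi)\otimes\mathbb Q .$$
Lemma 6 applies to both $\tilde P/\ker\chi$ and $P$, and gives dimension one for each. Hence $H_1(L_\chi\otimes\mathbb Q)=0$.

Take a nontrivial $\chi$ in the YES case and $\chi=1$ in the NO case. Multiply the basis vectors of $V_\chi$ by independent random signs, and number them uniformly at random. This gives each element $\pm g$ of $V_\chi$ a *name* in $\{\pm1,\dots,\pm|P|\}$.

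The input is the disjoint union of $G(L_\chi)$ and $k$ copies of $G(L(P_0))$, where $P_0$ is one fixed choice of $P$. As before, YES graphs have $\beta_d=k$, while NO graphs have $\beta_d=k+1$ and must be rejected.

**Indistinguishability.** We use a generic-group argument [25]. By Lemma 3(2), a neighbor query can be answered with $O(1)$ *steps*. A step takes a name and returns the name of its left or right product with some $s_a^{\pm1}$.

Consider an ideal oracle that keeps a table of elements of $\tilde P$ with signed names.

- When a name with a new absolute value is submitted, the oracle assigns it, with a random sign, to a uniformly random element of $\tilde P$.
- To perform a step, it multiplies in $\tilde P$. If the product is not in the table, it receives a random signed name of unused absolute value. The oracle returns the name of the product, with the sign carried along.

This process does not involve $N$ or $\chi$. Sampling the true names only when they are needed gives the same process, until two table entries become congruent modulo $N$.

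After $q$ steps the table has at most $2q$ entries. A random draw repeats an entry with probability $O(q^2/|\tilde P|)$. The ideal table is independent of $N$, so two distinct entries are congruent with probability $O(q^2/M)$. Thus the YES and NO transcripts are both within total variation distance $O(q^2/M)$ of the ideal one.

A tester therefore needs $\Omega(\sqrt M)$ queries. Since $n=\Theta(|P|)$, this is $\Omega(n^{1/2-9/\mu})$. ∎

### 4.3 Compatibility with higher-order clusterability

In [22], a graph is a single $D$-dimension cluster when its $D$-dimensional clique complex is a colorful expander. For pure complexes of bounded degree, this is equivalent up to constants to expansion of the *$i$-graphs* for all $i<D$. The vertices of the $i$-graph are the $i$-simplices, and two are adjacent if their union is an $(i+1)$-simplex.

**Corollary 1.** *Fix $D\ge1$. With other constants and for infinitely many $n$, Theorems 2 and 3 hold under the further promise that the $D$-dimensional clique complex is pure and is a $\psi$-colorful expander, for a constant $\psi>0$.*

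*Proof.* Add a fixed bounded-degree expander on the vertex set, subdividing each added edge once. This creates no simplex of dimension three or more, so it affects neither $\beta_d$ nor the robust holes. Then replace each vertex by a clique of size $D+1$, and each edge by a complete bipartite graph.

The projection to the previous graph and any section of it are homotopy inverses. Cocycles pull back and cycles push forward, so $\beta_d$ is preserved and the proof of Lemma 1 still applies. Each new query costs $O(1)$ old queries.

The $D$-dimensional complex is now pure. For $i<D$, fix one $i$-simplex in each new clique. By exchanging vertices one at a time, every $i$-simplex reaches a fixed one in $O(1)$ steps of the $i$-graph. Fixed simplices over adjacent vertices are also $O(1)$ steps apart. So the $i$-graph contains the expander with bounded dilation and congestion, within bounded distance of every vertex. It is therefore an expander. ∎

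## 5 Summary and Future Work

In dimension zero, being far from connected forces many components, and this makes connectivity testable. In every dimension $d\ge3$, one hole can be enough. Testing $\beta_d\le k$ then needs linearly many queries in positive characteristic and polynomially many in characteristic zero.

Three questions remain open here. Dimensions one and two are not covered, since Lemma 3 needs $d\ge3$. In characteristic zero we do not know whether any sublinear tester exists. Finally, we have not shown that the YES graphs for $k=0$ have constant coboundary expansion or a constant Hodge spectral gap.

## A Proofs

### A.1 Proof of Lemma 3

Partially order $I$ by the transitive closure of "$y<x$ if $y$ occurs in $\partial x$". Every element is comparable with $O(1)$ others. Let $\Omega$ be the order complex, which has dimension at most two. A downward closed set $J\subseteq I$ spans subcomplexes $K_J$ and $\Omega_J$.

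**Construction.** By induction on $j$, we define for each $x\in I_j$ a simplicial complex $Z_x$ and an integer chain $\iota(x)$ in it. The chain has dimension $d-1+j$ and satisfies $\partial\iota(x)=\iota(\partial x)$. Put
$$Y_x=\Omega_{\le x}\cup\bigcup_{y<x}Z_y .$$
Up to homotopy relative to $Y_x$, the complex $Z_x$ will be $Y_x$ with one cell of dimension $d-1+j$ attached.

For $j=0$, let $Z_x$ be the boundary of a $d$-simplex on $x$ and $d$ new vertices. Let $\iota(x)$ be its fundamental cycle.

For $j=1,2$, the complex $Y_x$ is, up to homotopy, the cone $\Omega_{\le x}$ with cells of dimension at least $d-1$ attached. It is therefore $(d-2)$-connected. Since $d-1\ge2$, the Hurewicz map is onto in dimensions $d-1$ and $d$ [15, Section 4.2]. So the class of the cycle $\iota(\partial x)$ is represented by a simplicial map from a triangulated sphere to $Y_x$.

Let $Z_x$ be the simplicial mapping cone of this map [15, proof of Theorem 2C.5]. Every added simplex contains a new vertex. There is a chain $\iota(x)$ with boundary $\iota(\partial x)$ that generates $H_*(Z_x,Y_x)\cong\mathbb Z$.

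Make all choices depend only on $K_{\le x}$ with its ordered basis. There are finitely many such complexes up to order-preserving isomorphism, so every $Z_x$ has bounded size.

Write $Z_J=\bigcup_{x\in J}Z_x$. Let $G(K)$ be the graph of the barycentric subdivision of $Z_I$; its clique complex is that subdivision. Give the names $(x,i)$ to the simplices of $Z_x$ that lie in no $Z_y$ with $y<x$, and make unused names isolated vertices.

Such a simplex belongs to $Z_y$ only if $y\ge x$. This bounds the degree. It also shows that the neighbors are determined by the complexes $K_{\le y}$ with $y\ge x$, which proves (2).

**Homology.** For downward closed $J$, inclusion and $\iota$ give a chain map
$$C_*(\Omega_J)\oplus K_J\longrightarrow C_*(Z_J),\tag{4}$$
where the degrees of $K_J$ are raised by $d-1$.

Add the elements of $J$ one at a time, in an order compatible with $<$. Adding $x$ first adds the same simplices of $\Omega$ to both sides. It then adds the generator $x$ on the left, and relative homology generated by $\iota(x)$ on the right. By the five lemma, (4) is an isomorphism on integer homology.

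The complexes are free, so the same holds for homology and cohomology over any field. As $\dim\Omega\le2<d$, this proves (1).

**Robustness.** Given a vertex set $U$, let $J$ be the downward closure of the set of $x$ whose subdivided $Z_x$ meets $U$. Then $|J|\le C|U|$, and the subdivided $Z_J$ contains every $d$-simplex meeting $U$.

If $|U|\le m/C$, choose a cycle $z$ and a cocycle $\varphi$ of $K$ that vanish on $J\cap I_1$ and have pairing $1$. The subdivided cycle $\iota(z)$ avoids $U$.

The maps (4) commute with inclusions. So the class in $H^d(Z_I)$ corresponding to $\varphi$ restricts to zero on $Z_J$. It comes from $H^d(Z_I,Z_J)$, and hence has a representative vanishing on the subdivided $Z_J$. Its pairing with $\iota(z)$ is $1$, which proves (3). ∎

### A.2 Proof of Lemma 4

Choose $(A_0^\perp,A_1^\perp)$ uniformly among pairs of subspaces of dimension $\Delta/3$ that meet in a line. Independently, choose $(B_0^\perp,B_1^\perp)$ uniformly among pairs of dimensions $\Delta/2$ and $\Delta/2-1$ that meet in zero. Then (L3) holds. Each single code is uniformly distributed, so (L1) holds with probability $1-o(1)$ by [17].

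For (L4), the line $\langle\xi\rangle$ is uniform. With probability $1-o(1)$, every group element in the list occurs at some position $a$ with $\xi_a\ne0$. The list contains the identity and generates $\Gamma$. So for each nonzero $\chi$, the vector $(\chi(s_a)\xi_a)_a$ lies outside $\langle\xi\rangle$.

Given $\xi$, the sum $A_0^\perp+A_1^\perp$ is a uniform subspace of dimension $2\Delta/3-1$ containing $\xi$. It contains that vector with probability at most $p^{-\Delta/3}$. The number of homomorphisms $\chi$ is finite and independent of $\Delta$, so a union bound gives (L4).

For (L2), it suffices to treat $r=2$. That case also shows that no coordinate vanishes on the whole code, and larger $r$ follow by multiplying by further codewords.

Up to total variation distance $o(1)$, each code contains the rows of two independent uniform $(\Delta/4)\times\Delta$ matrices $X$ and $X'$. If $y\ne0$ is orthogonal to all products, then $X\operatorname{diag}(y)X'^{\mathsf T}=0$.

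With probability $1-o(1)$, every five columns of $X$ are independent. Given such an $X$, the equation has probability at most $p^{-(\Delta/4)\min(|y|,5)}$. The sum over all $y\ne0$ is at most
$$(p\Delta)^4p^{-\Delta/4}+p^{\Delta-5\Delta/4}=o(1).\qquad∎$$

### A.3 Proof of Lemma 5

We use the closed-set idea of [18]. Let $(A,B)$ be one of the rational pairs, with reduction $(\bar A,\bar B)$, and let $x\in A\boxplus B$. Since $2\Delta$ line words always suffice, we may assume that $|x|\le\kappa_0^2\Delta^2/8$.

Let $\mathcal L$ be the set of rows and columns containing at least $\kappa_0\Delta/2$ nonzero entries of $x$. Then
$$|\mathcal L|\le\frac{4|x|}{\kappa_0\Delta}\le\frac{\kappa_0\Delta}2 .$$
Let $S$ be the union of these lines and the support of $x$. Every line outside $\mathcal L$ meets $S$ in fewer than $\kappa_0\Delta$ positions.

We claim that every $y\in\bar A\boxplus\bar B$ supported on $S$ is a sum of line words on $\mathcal L$. Write $y$ with the least possible number $t$ of line words. If $t>0$, then $|y|\ge\kappa_0\Delta t$, so one of these lines contains at least $\kappa_0\Delta$ positions of $S$. That line belongs to $\mathcal L$. Subtract its word and use induction on $t$.

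Let $\Lambda$ be the lattice of integer matrices in $A\boxplus B$ supported on $S$. Let $\Lambda'\subseteq\Lambda$ be generated by the integer line words on $\mathcal L$. Elements of $\Lambda$ are orthogonal to the tensor product of the dual lattices, so they reduce into $\bar A\boxplus\bar B$. The claim and the saturation of $\Lambda$ give $\Lambda=\Lambda'+p\Lambda$.

Thus the finitely generated group $\Lambda/\Lambda'$ is finite. So $x$ is a sum of at most $|\mathcal L|\le|x|/(\kappa\Delta)$ rational line words. ∎

### A.4 Proof of Lemma 8

All coefficients are in $\mathbb F_p$. For a connected regular cover $\tilde U\to U$ with group $P$, the five-term exact sequence begins
$$0\to H^1(P)\to H^1(U)\to H^1(\tilde U)^P\to H^2(P).$$

Let $Y$ and $Y'$ be the graphs on $P\times\{0,1\}$ that join $(g,0)$ to the vertices $(s_ag,1)$ and $(gs_b,1)$, respectively. Each is a connected $P$-cover of the graph with two vertices and $\Delta$ edges. Multiplication in $P$ makes $Y\times Y'$ a $P$-cover of $\Sigma$. The exact sequence for these three covers, with the Künneth formula, gives
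$$\dim H^1(\Sigma)\le\dim H^1(P)+2\big(\Delta+\dim H^2(P)\big).$$

The group $P$ is the quotient of the level-$p^2$ congruence subgroup of $\mathrm{SL}_3(\mathbb Z_p)$ by the level-$p^\ell$ subgroup. Both are uniform pro-$p$ groups of dimension eight, so they have eight generators and are finitely presented [9, Chapters 4 and 5].

Hence $P$ has a pro-$p$ presentation whose numbers of generators and relations do not depend on $\ell$. These numbers bound $\dim H^1(P)$ and $\dim H^2(P)$. ∎
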